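# Nash Equilibria and Coalitions in the Film Release Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A film's box office depends on when it opens and on which films open with it. Liu, Chen, Wang and Wang modeled this as an attraction competition game and showed that a greedy rule reaches a pure Nash equilibrium. A group of studios may still profit by leaving that equilibrium together. For every fixed $\varepsilon>0$, we compute an exact pure Nash equilibrium with a further guarantee: no coalition containing a film with at least $\eta$ times the top popularity can raise the box office of all its members by a factor $1+\varepsilon$. The running time is polynomial in the input length and $1/\eta$, for any number of slots and any demands. The guarantee covers all coalitions, in polynomial time, if the ratio between popularity degrees is polynomially bounded or if all demands are equal. To our knowledge, such a scheme was previously known only for a fixed number of slots with equal demands. Covering all coalitions in polynomial time without either assumption remains open.

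## 1 Introduction

A studio that picks a release date faces a trade-off. Holidays bring large audiences, but they also bring strong rivals. Liu, Chen, Wang and Wang [12] describe this trade-off by a game in which the audience of each time slot is split among its films in proportion to their popularity. Their main theorem [12, Theorem 1] states that a pure Nash equilibrium exists, and that one is reached when studios choose greedily from the most popular film to the least popular.

A Nash equilibrium protects a schedule against one studio at a time. Studios can also talk to each other and trade dates. With only four films and two slots, three studios can overturn the greedy schedule so that each gains more than six percent (Example 1). We ask whether one can efficiently find a schedule that is still an exact Nash equilibrium and leaves coalitions almost nothing to gain.

### 1.1 Our contribution

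Fix $\varepsilon>0$. Call a coalition *$\varepsilon$-blocking* if it has a joint move that multiplies each member's box office by at least $1+\varepsilon$. Coalitions may have any size, and the number of slots is part of the input.

- For every game and every $\eta\in(0,1]$, we compute an exact pure Nash equilibrium in which no $\varepsilon$-blocking coalition contains a film with at least $\eta$ times the top popularity. The worst box office per unit of popularity is also within a factor $1+\varepsilon$ of the best possible. The time is polynomial in the input length and $1/\eta$ (Theorem 1).
- If the ratio between the largest and smallest popularity is polynomially bounded, this gives in polynomial time a Nash equilibrium with no $\varepsilon$-blocking coalition at all. The demands are arbitrary.
- If all demands are equal, the same holds for arbitrary popularity degrees (Theorem 2).

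The algorithm is centralized, and the degree of its running time depends on $\varepsilon$.

### 1.2 Related work

As noted in [12], the game is equivalent to load balancing on uniformly related machines. The greedy rule is the Longest Processing Time (LPT) rule, which Fotakis et al. [9] showed to yield a Nash equilibrium. Hochbaum and Shmoys [11] gave an approximation scheme for the makespan on related machines. Feldmann et al. [7] showed how to turn any schedule into a Nash equilibrium without increasing its makespan. These results do not concern coalitions.

A profile that no coalition can improve upon is a strong equilibrium in the sense of Aumann [2]. Andelman, Feldman and Mansour [1] proved that scheduling games always have one. Their proof takes a lexicographically optimal schedule, which is NP-hard to find. On identical machines, every Nash equilibrium is a $5/4$-approximate strong equilibrium [3]. On two related machines, Epstein et al. [5] proved the factor $5/4$ for all Nash equilibria and $1.1011$ for LPT.

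The closest work is by Feldman and Tamir [6]. They showed that LPT can allow a coalition to gain a factor $1/2+\sqrt6/4$ on identical machines. They also gave a scheme that finds a $(1+\varepsilon)$-approximate strong equilibrium, with nearly optimal makespan, on a *fixed number of identical machines*. It schedules the longest jobs in a lexicographically optimal way and adds the others greedily. We keep the greedy last stage, and replace the exhaustive first stage by a local search that handles many machines and different speeds.

Several tools are borrowed. Potentials that sum over players in order of weight were used by Hansknecht, Klimm and Skopalik [10] for approximate equilibria of weighted congestion games. Our dynamic program follows the sliding window of sizes in [11]. It also uses packing with divisible sizes [4] and a form of linear grouping [8].

## 2 Attraction Competition Model

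There are $n$ players and $m$ slots. Player $i$ has popularity degree $\theta_i>0$, which we also call its weight, and slot $j$ has demand $d_j>0$. All data are rational, and $\theta_1\ge\dots\ge\theta_n$. For a set $S$ of players, write $\theta(S)=\sum_{i\in S}\theta_i$.

In a profile $\boldsymbol a\in[m]^n$, let $C_j$ be the set of players in slot $j$. The *load* of the slot is $L_j=\theta(C_j)$ and its *congestion* is $c_j=L_j/d_j$. The utility of player $i$ is
$$u_i(\boldsymbol a)=d_{a_i}\frac{\theta_i}{L_{a_i}}=\frac{\theta_i}{c_{a_i}}.$$
Thus each player minimizes the congestion of its own slot. Primed symbols refer to a second profile $\boldsymbol a'$.

Let $\mu(\boldsymbol a)=\max_jc_j$, and let $\mu^*$ be its minimum over all profiles. The worst box office per unit of popularity is $1/\mu(\boldsymbol a)$.

**Example 1.** Let $\boldsymbol\theta=(4,3,3,3)$ and $\boldsymbol d=(8,5)$. The greedy rule gives $C_1=\{1,3\}$ and $C_2=\{2,4\}$, with $u_1=32/7$ and $u_2=u_4=5/2$. If player 1 trades slots with players 2 and 4, then $u_1=5$ and $u_2=u_4=8/3$. All three gain a factor of at least $16/15$.

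## 3 Nash Equilibrium and Coalitions

A profile is a *Nash equilibrium* if $c_{a_i}\le (L_j+\theta_i)/d_j$ for every player $i$ and every slot $j\ne a_i$.

**Definition 1.** A nonempty set $Q$ of players is an *$\varepsilon$-blocking coalition* at $\boldsymbol a$ if some profile $\boldsymbol a'$ agrees with $\boldsymbol a$ outside $Q$ and satisfies $u_i(\boldsymbol a')\ge(1+\varepsilon)u_i(\boldsymbol a)$ for all $i\in Q$.

**Theorem 1.** *Fix a rational $\varepsilon\in(0,1]$. Given an attraction competition game and a rational $\eta\in(0,1]$, one can compute, in time polynomial in the input length and $1/\eta$, a profile $\boldsymbol a$ such that:*

1. *$\boldsymbol a$ is a pure Nash equilibrium;*
2. *no $\varepsilon$-blocking coalition contains a player $i$ with $\theta_i\ge\eta\theta_1$;*
3. *$\mu(\boldsymbol a)\le(1+\varepsilon)\mu^*$.*

The choice $\eta=\theta_n/\theta_1$ excludes all $\varepsilon$-blocking coalitions. The proof occupies Sections 4–6. First we deduce that the popularity ratio plays no role when demands are equal.

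**Theorem 2.** *Fix a rational $\varepsilon\in(0,1]$. If all demands are equal, one can compute in polynomial time a pure Nash equilibrium that has no $\varepsilon$-blocking coalition and satisfies $\mu\le(1+\varepsilon)\mu^*$.*

*Proof.* Take all demands to be 1. While at least two slots remain and the heaviest remaining player weighs at least the remaining total weight per remaining slot, give that player a private slot and remove both.

Such a step does not increase $\mu^*$. Indeed, if the player has companions in an optimal profile, some other slot has load at most the player's weight, and all companions can be moved there.

If no player remains, we are done. Otherwise apply Theorem 1 to the residual game with $\eta=\varepsilon/2$. The bound on $\mu$ follows.

Let $\bar L$ be the average load in the residual game. The average never rises during the removals, so each removed player weighs at least $\bar L$. A residual player $i$ has congestion at most $\bar L+\theta_i$ by the equilibrium condition, and so cannot gain by joining a removed player. Removed players already have the largest possible utility. Hence the whole profile is a Nash equilibrium, and any blocking move takes place inside the residual game.

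Suppose there is such a move. Then at least two slots remain, so every residual weight is below $\bar L$. The fullest residual slot therefore holds at least two players. The equilibrium condition for its lightest player shows that every residual load is at least $\bar L/2$.

The total load of the slots that receive a player does not decrease, so one of them has $L'_j\ge L_j$. A player $i$ entering it satisfies $(1+\varepsilon)L'_j\le L_j+\theta_i$. Thus $\theta_i\ge\varepsilon\bar L/2$, contrary to part 2 of Theorem 1. ∎

## 4 Two Kinds of Improvement

The algorithm alternates between moves of single players and rearrangements of whole slots. We need one potential that decreases under both.

Choose the following constants, which depend only on $\varepsilon$:

- a positive integer $p$ with $(1+\varepsilon/2)^p\ge96(p+1)/\varepsilon$, and $\gamma=1/(16(p+1))$;
- a positive integer $q$ such that $\delta=1/q$ satisfies $\delta\le\varepsilon/12$ and $(1+3\delta)^{p+1}\le1+\gamma$;
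- a positive integer $h$ with $A:=(1+\delta)^h>1/\delta$.

Rescaling all weights, or all demands, does not affect the properties in Theorem 1. Call a game *normalized* if its smallest weight is $q$ and its largest demand is 1. In a normalized game every occupied slot has $c_j\ge1$, and we write $W$ for the total weight.

### 4.1 The potential

For a set $S$ of players and $i\in S$, let $P_i=\theta(\{k\in S:k\le i\})$. Define
$$\psi(S)=\sum_{i\in S}\theta_iP_i^{\,p},\qquad \Psi(\boldsymbol a)=\sum_j\frac{\psi(C_j)}{d_j^{\,p}}.$$
The *last* player of a set is the one with the largest index. It has the smallest weight in the set.

**Lemma 1.**

*(a) For $i\notin S$, we have $\psi(S\cup\{i\})\le\psi(S)+\theta_i(\theta(S)+\theta_i)^p$, with equality if $i$ is last in $S\cup\{i\}$.*

*(b) We have $\psi(S)\le\theta(S)^{p+1}$. For $O\subseteq S$, we have $\psi(S)-\psi(S\setminus O)\ge\theta(O)\theta(S)^p/(p+1)$.*

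*Proof.* (a) The sum defining $\psi$ can be formed for any order of the players. Consider two adjacent players with weights $x\ge y$, and let $P$ be the prefix sum through both. Putting $y$ first instead of $x$ changes the sum by
$$xy\left(\frac{P^p-(P-y)^p}{y}-\frac{P^p-(P-x)^p}{x}\right).$$
This is nonnegative by convexity. So the decreasing order minimizes the sum. The right side of (a) is the sum for the order that appends $i$ to $S$.

(b) The first bound is immediate. For the second, put $L=\theta(S)$ and write
$$\psi(S)=\frac{L^{p+1}}{p+1}+\sum_{i\in S}\int_0^{\theta_i}\big(P_i^p-(P_i-x)^p\big)\,dx .$$
Each integral is nonnegative and nondecreasing in $P_i$. Deleting $O$ therefore lowers $\psi$ by at least
$$\frac{L^{p+1}-(L-\theta(O))^{p+1}}{p+1}\ge\frac{\theta(O)L^p}{p+1}.\qquad∎$$

### 4.2 One player moves

The *gain* of moving player $i$ from slot $j$ to slot $b$ is $c_j-(L_b+\theta_i)/d_b$. A *selfish step* considers the last player of each occupied slot and performs a move of largest gain among them, provided that gain is positive.

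If no selfish step is possible, the profile is a Nash equilibrium, since heavier players in the same slot gain no more. A selfish step never increases $\mu$.

**Lemma 2.** *In a normalized game, every selfish step lowers $\Psi$. With $N=2n^3m$, any $N$ consecutive selfish steps lower $\Psi$ by at least $1/(2N)$.*

*Proof.* Suppose a step takes player $i$ from congestion $c$ to congestion $c'$. By Lemma 1(a), $\Psi$ falls by at least $\theta_i(c^p-c'^p)\ge c-c'$. It remains to rule out a run of $N$ steps whose gains are all below $1/(2N)$.

*In such a run, no slot has two departures without an arrival between them.* Suppose $i$ leaves slot $j$ at congestion $T$, and the next event at $j$ is a departure of $i'$ to a slot $b$. Then $\theta_{i'}\ge\theta_i$. Just before the second departure,
$$\frac{L_b+\theta_i}{d_b}\le\frac{L_b+\theta_{i'}}{d_b}<T-\frac{\theta_i}{d_j}\le T-1. \tag{1}$$

Track the largest congestion $T^*$ experienced by a player of weight at most $\theta_i$. Just before $i$ moves, $T^*\ge T$. In each step, a slot attaining $T^*$ either loses nobody, or loses its last player. In the latter case that player has weight at most $\theta_i$ and gains less than $1/(2N)$. So each step lowers $T^*$ by less than $1/(2N)$.

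Hence $T^*>T-1/2$ when (1) holds. The last player of a slot attaining $T^*$ is then outside $b$ and could gain more than $1/2$ by moving to $b$. This contradicts the choice of a largest gain.

*Counting the steps.* Define the *base* $Y_j$ of slot $j$ to be $C_j$ if the slot is empty or its latest event in the run was a departure. Otherwise let $Y_j$ be $C_j$ without its last player. By the previous claim, a departure leaves the base of its slot unchanged.

An arrival at $b$ either leaves $Y_b$ unchanged, adds a player to it, or replaces one of its players by a player of smaller index. So each change of a base increases the integer $\sum_j\sum_{i\in Y_j}(n+1-i)$. There are thus at most $n^2$ changes.

A step that changes no base moves some player $i$ from $j$ to $b$ with
$$\frac{\theta(Y_b)+\theta_i}{d_b}<\frac{\theta(Y_j)+\theta_i}{d_j}.$$
While the bases are fixed, each player therefore moves at most $m-1$ times. The run has at most $n^2+(n^2+1)n(m-1)<N$ steps, a contradiction. ∎

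### 4.3 Many players move

**Definition 2.** A *repacking* of $\boldsymbol a$ consists of a set $R$ of slots and disjoint sets of players $(S_j)_{j\in R}$, whose union $X$ is nonempty and contains $C_j$ for every $j\in R$. Executing it puts $S_j$ in slot $j$ and leaves the other players in place. Its *credit* and *price* are
$$G=G(X):=\sum_{i\in X}\theta_ic_{a_i}^{\,p},\qquad H=\sum_{j\in R}\frac{\theta(S_j)^{p+1}}{d_j^{\,p}}.$$
It is *cheap* if $H\le\gamma G$ and $\theta(S_j)/d_j\le(1-\varepsilon/3)\mu(\boldsymbol a)$ for all $j\in R$.

Cheapness is invariant under rescaling. By Lemma 1(b), removing $X$ lowers $\Psi$ by at least $G/(p+1)$, and refilling the emptied slots of $R$ adds at most $H$. So executing any repacking lowers $\Psi$ by at least
$$16\gamma G-H. \tag{2}$$

**Lemma 3.** *Let $\boldsymbol a$ be a Nash equilibrium, and let $\boldsymbol a'$ witness an $\varepsilon$-blocking coalition. Let $R$ be the set of slots that receive a new player, and put $S_j=C'_j$. This is a repacking with $H\le\gamma G/2$ and $c'_j\le\mu(\boldsymbol a)/(1+\varepsilon)$ for $j\in R$.*

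*Proof.* A player in a slot of $R$ either stays or moves to a slot of $R$, so this is a repacking. For each $j\in R$, choose a player $i$ who enters $j$. Then
$$(1+\varepsilon)c'_j\le c_{a_i}\le\frac{L_j+\theta_i}{d_j},$$
which gives the bound on $c'_j$. There are two cases.

- If $\theta_i\le\varepsilon L'_j/2$, then $(1+\varepsilon/2)L'_j\le L_j$. Hence $L'_j(c'_j)^p\le(1+\varepsilon/2)^{-p}G(C_j)$.
- Otherwise, $L'_j(c'_j)^p\le(2/\varepsilon)(1+\varepsilon)^{-p}\,\theta_ic_{a_i}^p$.

The sets $C_j$ are disjoint subsets of $X$, and the chosen players are distinct members of $X$. Summing gives $H\le(3/\varepsilon)(1+\varepsilon/2)^{-p}G\le\gamma G/2$. ∎

## 5 Finding a Repacking

An approximation scheme applied to the whole game may make a small error in every slot. Together, these errors can exceed the credit of a small coalition. We must therefore find the set $R$ as well, and confine all rounding errors to it.

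**Theorem 3.** *There is a procedure that takes a Nash equilibrium of a normalized game and runs in time polynomial in the input length and $W$. It either reports failure, or returns a profile in which $\Psi$ is smaller by at least $8\gamma$ and $\mu$ is no larger. It does not fail if a cheap repacking exists.*

### 5.1 Three tools

A *size* is an integer $k2^e\le2W$, where $k,e$ are integers with $q\le k<2q$ and $e\ge0$. The sizes with the same $k$ form *chain* $k$. There are $q$ disjoint chains, and within a chain each size divides all larger ones. Let $w_i$ be the least size that is at least $\theta_i$, so that $w_i\le(1+\delta)\theta_i$.

For a set $S$ of players and a size $s$, let $v(S,s)$ be the sum of the $w_i$, $i\in S$, that lie in the chain of $s$ and are at least $s$.

A *box* is a vector $\rho=(\rho_k)_{q\le k<2q}$ of nonnegative integers, and $|\rho|=\sum_k\rho_k$. It offers capacity $\rho_k$ to chain $k$. For $s$ in chain $k$, put $\operatorname{room}(\rho,s)=s\lfloor\rho_k/s\rfloor$.

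**Lemma 4.** *Suppose boxes $(\rho^j)_{j\in R}$ satisfy $v(X,s)\le\sum_{j\in R}\operatorname{room}(\rho^j,s)$ for all sizes $s$. Then one can partition $X$ in polynomial time into sets $S_j$ with $\theta(S_j)\le|\rho^j|$.*

*Proof.* Treat each chain separately, and insert its players in decreasing order of size. When a player of size $s$ is inserted, the capacity used in each box is a multiple of $s$. The total used is at most $v(X,s)-s$. So some box still has capacity $s$ for this chain. ∎

Next, order the slots by decreasing $L_jd_j^{\,h}$, breaking ties by decreasing demand. At an equilibrium, this nearly sorts both demands and loads.

**Lemma 5.** *At a Nash equilibrium, if slot $j$ precedes slot $b$, then $d_b\le(1+\delta)d_j$ and $L_b\le AL_j$.*

*Proof.* For any two slots $x,y$,
$$d_y>(1+\delta)d_x\quad\Longrightarrow\quad L_y\ge\delta L_x. \tag{3}$$
This is trivial if $x$ is empty. Otherwise, the equilibrium condition for a player $i\in C_x$ gives $L_y\ge(1+\delta)L_x-\theta_i\ge\delta L_x$.

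If $d_b>(1+\delta)d_j$, then (3) and $\delta A>1$ give $L_bd_b^h\ge L_jd_j^h$, so $b$ would precede $j$. This proves the first bound.

If $d_j>(1+\delta)d_b$, then (3) gives $L_b\le L_j/\delta\le AL_j$. Otherwise the order gives $L_b\le(d_j/d_b)^hL_j\le AL_j$. ∎

The last tool lets us store a running sum of monotone functions with a constant number of values. A function on a chain has *$t$ pieces* if the chain can be split into at most $t$ intervals on each of which the function is constant.

**Lemma 6.** *Let $\lambda_1,\dots,\lambda_r>0$ and $\Lambda_j=\lambda_1+\dots+\lambda_j$. For each $j$, let $v_j$ be a nonincreasing integer-valued function on a chain, with values in $[0,2A\lambda_j]$. There are nonincreasing integer-valued functions $g_0=0,g_1,\dots,g_r$, each with $1+2(4A+1)/\delta^2$ pieces, such that*
$$g_{j-1}+v_j\le g_j\le v_1+\dots+v_j+\delta^2\Lambda_j\qquad(1\le j\le r).$$

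*Proof.* Split $1,\dots,r$ into consecutive blocks. A block starting at $x$ ends at the last $y$ with $\Lambda_y\le2\Lambda_x$. Suppose $g_{x-1}$ has been constructed, and put
$$\varphi=g_{x-1}+v_x+\dots+v_y.$$
This function is nonincreasing, with values in $[0,(4A+1)\Lambda_x]$.

Split the chain into intervals according to the value of $\lfloor2\varphi(s)/(\delta^2\Lambda_x)\rfloor$. Let $\pi(s)$ be the smallest size in the interval of $s$. For $x\le j\le y$, define
$$g_j(s)=(g_{x-1}+v_x+\dots+v_j)(\pi(s)).$$
These functions are nonincreasing and have the stated number of pieces. Since $\pi(s)\le s$, they satisfy the lower bound.

Every summand of $\varphi$ is nonincreasing. So replacing $s$ by $\pi(s)$ adds at most $\varphi(\pi(s))-\varphi(s)\le\delta^2\Lambda_x/2$ to each partial sum. The value $\Lambda_x$ more than doubles from one block to the next. The errors of all blocks up to the current one therefore total at most $\delta^2\Lambda_x\le\delta^2\Lambda_j$. ∎

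### 5.2 Proof of Theorem 3

**The procedure.** Number the slots in the order of Lemma 5. A *state* is an integer-valued function $f$ on the sizes, with $|f|\le4W$, that has $\kappa=\lceil12A/\delta^2\rceil$ pieces on each chain. There are at most $2W$ sizes, and $q,\kappa$ are constants. So the number of states is polynomial in $W$.

Build an acyclic graph with nodes $(j,i,f)$, where $0\le j\le m$, $0\le i\le n$ and $f$ is a state. It has three kinds of arcs. Inequalities between functions are pointwise.

- *Skip.* Increase $j$ or $i$ by one and keep $f$. The length is 0.
- *Select player $i$.* Go from $(j,i-1,f)$ to $(j,i,f')$ if $f'\ge f+v(\{i\},\cdot)$. The length is $4\gamma G(\{i\})$.
- *Select slot $j$ with a box $\rho$*, where $|\rho|\le\mu d_j$. Go from $(j-1,i,f)$ to $(j,i,f')$ if $f'\ge f+v(C_j,\cdot)-\operatorname{room}(\rho,\cdot)$. The length is $4\gamma G(C_j)-|\rho|^{p+1}/d_j^{\,p}$.

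We call the function added to $f$ the *increment* of the selection. At a Nash equilibrium $\mu\le W$, so the number of boxes is polynomial too.

Compute a longest path from $(0,0,0)$ to $(m,n,0)$. Report failure if its length is not positive.

**A positive path gives an improvement.** Let $R$ and $D$ be the selected slots and players, and put $X=D\cup\bigcup_{j\in R}C_j$. Adding the arc inequalities gives
$$v(X,s)\le v(D,s)+\sum_{j\in R}v(C_j,s)\le\sum_{j\in R}\operatorname{room}(\rho^j,s).$$
Positive length implies $X\neq\emptyset$, so $G(X)\ge1$. Lemma 4 yields a repacking with $\theta(S_j)\le|\rho^j|\le\mu d_j$, which does not increase $\mu$.

Each player's credit is counted at most twice along the path, so positive length also implies $H<8\gamma G(X)$. By (2), executing the repacking lowers $\Psi$ by at least $8\gamma$. The procedure returns the resulting profile.

**A cheap repacking gives a positive path.** Let $(S_j)_{j\in R}$ be cheap, with union $X$, credit $G$ and price $H$. Put $D=X\setminus\bigcup_{j\in R}C_j$. For the rest of the proof, label the slots of $R$ as $1,\dots,r$, keeping their order.

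*Step 1: sort the sets.* Put $\tilde d_j=\min_{b\le j}d_b$. This sequence is nonincreasing, and $\tilde d_j\le d_j\le(1+\delta)\tilde d_j$ by Lemma 5.

Permute the sets $S_j$ so that their weights $B_j=\theta(S_j)$ are nonincreasing. For the demands $\tilde d_j$, this arrangement minimizes both the price and the largest congestion. Hence
$$\sum_j\frac{B_j^{p+1}}{d_j^{\,p}}\le(1+\delta)^pH,\qquad \frac{B_j}{d_j}\le(1+\delta)(1-\varepsilon/3)\mu\le\mu. \tag{4}$$

Define
$$\lambda_j=\max\Big(B_j,\ \frac1A\max_{j\le b\le r}L_b\Big),\qquad M_j=\max(B_j,L_j).$$
The $\lambda_j$ are nonincreasing, and Lemma 5 gives $L_j/A\le\lambda_j\le M_j$. A slot with $\lambda_j=0$ has $C_j=S_j=\emptyset$, and we discard it from $R$.

Call a size $s$ *fine for $j$* if $s\le\delta^2\lambda_j$. The slots for which a given size is fine form an initial segment of $1,\dots,r$.

*Step 2: choose the boxes.* Let $\beta_{jk}$ be the sum of the $w_i$, $i\in S_j$, that lie in chain $k$. If chain $k$ has no size that is fine for $j$, put $\rho^j_k=\beta_{jk}$. Otherwise, let $\rho^j_k$ be $\beta_{jk}+\delta^2\lambda_j$ rounded up to a multiple of the largest such size.

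Since $v(S_j,s)$ is a multiple of $s$, for $s$ in chain $k$ we have
$$\begin{aligned}
\operatorname{room}(\rho^j,s)&\ge v(S_j,s)&&\text{always},\\
\operatorname{room}(\rho^j,s)=\rho^j_k&\ge v(S_j,s)+\delta^2\lambda_j&&\text{if $s$ is fine for $j$.}
\end{aligned}\tag{5}$$

There are $1/\delta$ chains, so
$$|\rho^j|\le(1+\delta)B_j+2\delta\lambda_j\le B_j+3\delta M_j. \tag{6}$$
By (4), this gives $|\rho^j|/d_j\le(1-\varepsilon/3+4\delta)\mu\le\mu$. So the boxes are allowed in the graph.

Convexity, $B_j\le M_j$ and the choice of $\delta$ give
$$|\rho^j|^{p+1}\le B_j^{p+1}+\gamma M_j^{p+1}\le(1+\gamma)B_j^{p+1}+\gamma L_j^{p+1}.$$
Using (4) and $\sum_{j\in R}L_jc_j^p\le G$, we obtain
$$\sum_j\frac{|\rho^j|^{p+1}}{d_j^{\,p}}\le(1+\gamma)^2H+\gamma G\le3\gamma G.$$
So a path that selects exactly $D$ and $R$, with these boxes, has length at least $\gamma G>0$. It remains to supply its states.

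*Step 3: order the selections.* Give slot $j$ the *height* $2A\lambda_j$, and give player $i\in D$ the height $w_i$. Merge the two lists in nonincreasing order of height, keeping the order within each list. The increment of a selection vanishes at every size above its height. For a slot, this follows from $L_j\le A\lambda_j$ and (6).

Apply Lemma 6 on each chain to $v_j=v(C_j,\cdot)$. Consider an initial segment $E$ of the merged list, containing the slots $1,\dots,j$ and the players $D_E$. Let $j(s)$ be the number of these slots for which $s$ is fine. Define
$$F_E(s)=g_{j(s)}(s)+\sum_{j(s)<b\le j}v_b(s)+v(D_E,s)-\sum_{b\le j}\operatorname{room}(\rho^b,s).$$
These functions have three properties.

- Extending $E$ by one selection adds at least its increment to $F_E$. At sizes fine for a newly selected slot, this is the inequality $g_j\ge g_{j-1}+v_j$. In all other cases there is equality.
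- For the full list, $F_E\le0$. By Lemma 6, the positive terms total at most $v(X,s)+\delta^2\Lambda_{j(s)}$, where $\Lambda_0=0$. By (5), the rooms total at least that much.
- If the last selection of $E$ has height $z$, then $F_E(s)\le0$ for $s>z$. Later selections do not change the value at such an $s$, so this follows from the previous property.

*Step 4: define the states.* For the empty list and the full list, put $f_E=0$. For any other $E$, with last height $z$, put $f_E(s)=F_E(s)$ for $s\le z$ and $f_E(s)=0$ for $s>z$.

By the three properties, $f_E\ge F_E$. Moreover, $f_E=F_E$ at all sizes up to the height of the next selection. The arc inequality for that selection therefore holds at those sizes. At larger sizes the increment is zero, the new value is zero and the old value is nonpositive. So the arc inequality holds everywhere.

Finally, we check that $f_E$ is a state. We have $v(X,s)\le2W$, $\Lambda_r\le2W$ and $\sum_j|\rho^j|\le2W$. Hence $|f_E|\le4W$. To count pieces, split a chain into three ranges.

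- A size $s\le\delta^2z/(2A)$ is fine for every slot in $E$, and is smaller than every size in $D_E$. By (5), $f_E$ equals $g_j$ plus a constant on this range.
- At most $1+\log_2(2A/\delta^2)$ sizes of the chain lie in $(\delta^2z/(2A),\,z]$.
- Above $z$, the function is zero.

In total there are at most $\kappa$ pieces. Inserting skip arcs for the unselected slots and players completes a path of positive length. ∎

## 6 Reaching the Equilibrium

We use one outside result. For every fixed $\varepsilon'>0$, the algorithm of Hochbaum and Shmoys [11] finds a profile with $\mu\le(1+\varepsilon')\mu^*$ in polynomial time, with the number of slots as part of the input.

Put
$$\xi=\frac{\varepsilon\eta}{n},\qquad\zeta=\frac{\xi^{p+1}}{2(p+1)n^{p+1}}.$$
Call player $i$ *major* if $\theta_i\ge\zeta\theta_1$, and *minor* otherwise. The algorithm has three stages.

1. Normalize the game of the major players, and run the algorithm of [11] on it with $\varepsilon'=\varepsilon/3$.
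2. Perform selfish steps until a Nash equilibrium is reached, then call the procedure of Theorem 3. If it returns a profile, repeat this stage from that profile. Otherwise let $\hat{\boldsymbol a}$ be the current equilibrium.
3. Add the minor players in decreasing order of weight, each to a slot that minimizes its congestion on entry. Output the resulting profile $\boldsymbol a$.

*Proof of Theorem 1.*

**Running time.** In the normalized game of major players, $W\le nq/\zeta$, which is polynomial in $n$ and $1/\eta$. After stage 1 we have $\mu\le2W$, so $\Psi\le\Psi_0:=W(2W)^p$.

The potential is nonnegative and never rises in stage 2. So there are at most $\Psi_0/(8\gamma)$ successful calls. By Lemma 2, each run of selfish steps has length at most $N(2N\Psi_0+1)$. The total time is polynomial.

**Part 1.** Stage 3 preserves equilibrium, by the argument of [9]. When a lightest player enters a slot by a best response, players in other slots acquire no better option. A player in the same slot has the same congestion as the newcomer and is at least as heavy, so it cannot gain by leaving either.

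**Part 3.** From now on, scale so that $\theta_1=1$ and $\max_jd_j=1$. Hats refer to $\hat{\boldsymbol a}$. The total minor weight $\tau$ satisfies $\tau\le n\zeta\le\varepsilon/3$, and $\hat\mu\ge1$.

Each minor player could have entered a slot of demand 1 at congestion at most $\hat\mu+\tau$. Hence
$$\mu(\boldsymbol a)\le\hat\mu+\tau\le(1+\varepsilon/3)\hat\mu. \tag{7}$$
Stage 2 never increases $\mu$, and deleting players does not increase the optimum. So $\hat\mu\le(1+\varepsilon/3)\mu^*$. Part 3 follows from $(1+\varepsilon/3)^2\le1+\varepsilon$.

**Part 2.** Suppose an $\varepsilon$-blocking coalition at $\boldsymbol a$ contains a player of weight at least $\eta$. Either this player moves, or its slot loses load at least $\varepsilon\eta$. In both cases some player of weight at least $\xi$ moves. This mover is major.

Take the repacking of $\boldsymbol a$ given by Lemma 3. It contains the mover, so $G\ge\xi^{p+1}$. Delete all minor players from it. The result is a repacking of $\hat{\boldsymbol a}$, with credit $\hat G$ and price $\hat H\le H$.

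Every congestion in the equilibrium $\boldsymbol a$ is at most $n$. Each player's contribution to the credit can only fall when minor players are deleted. Summing these losses over all players gives
$$G-\hat G\le\sum_j\frac{L_j^{p+1}-\hat L_j^{p+1}}{d_j^{\,p}}\le(p+1)n^p\tau\le\frac{\xi^{p+1}}2\le\frac G2.$$
Therefore $\hat H\le\gamma G/2\le\gamma\hat G$.

By Lemma 3 and (7), each repacked slot has congestion at most
$$\frac{1+\varepsilon/3}{1+\varepsilon}\,\hat\mu\le(1-\varepsilon/3)\hat\mu.$$
So $\hat{\boldsymbol a}$ has a cheap repacking. By Theorem 3, the last call in stage 2 could not have failed, a contradiction. ∎

Two questions remain. The parameter $\eta$ keeps the range of $\Psi$ and the number of states polynomial, and we do not know whether it can be removed for arbitrary demands. Also, part 3 of Theorem 1 cannot be achieved with $\varepsilon=0$ in polynomial time unless $\mathrm P=\mathrm{NP}$, but we have no corresponding hardness result for part 2.
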